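\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\e}{\varepsilon}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\wh}{\widehat}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\sa}{\mathsf a}
\newcommand{\sfb}{\mathsf b}
\newcommand{\sA}{\mathsf A}
\newcommand{\sV}{\mathsf V}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\title{Bang--bang trajectories with many double switching times:
switching orders and the limits of second order tests}
\author{Claude}
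\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives lower bounds for the second order analysis of regular
bang-bang extremals with $k$ double switches, each satisfying the strong
Legendre condition. The problems are linear-quadratic and time-dependent,
with two bounded controls and $d$ states. Assuming that all $2^k$ second
variations are positive definite, we count the orders in which the controls
switch, to first order, along neighboring optimal trajectories. The worst
case is at most $2$ for $d=1$, is $k^{(1/2+o(1))\log_2k}$ for $d=2$ with one
state constant, and is $2^k$ for $d\ge3$. We then drop that assumption and
construct one periodic extremal with $d=3$ for which, given a rational plane
of initial points and a horizon, deciding coercivity of the second variation
is coNP-complete (coNEXP-complete if the horizon is written in binary), and
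strong local optimality on all horizons is undecidable.
\end{abstract}

\section{Introduction}

We consider problems in which two bounded controls enter both the dynamics
and the cost affinely:
\begin{subequations}\label{eq:pb}
\begin{align}
\text{minimize }\;&\cC(\xi,u):=c_f(\xi(k))+\int_0^k\Big(W_t(\xi)
+\scal{p_0}{\xi}-\sum_{i=1}^2u_i\big(s_i+\scal{p_i}{\xi}\big)\Big)\,dt\\
\text{subject to }\;&\dot\xi=g_0(t)+u_1g_1(t)+u_2g_2(t),\\
&\xi(0)\in N_0,\qquad u\in L^\infty([0,k],[-1,1]^2).
\end{align}
\end{subequations}
The horizon $k$ is an integer, $N_0$ is a linear subspace of the state space
$\R^d$, and $c_f$, $W_t$ are quadratic forms. The coefficients $W$, $p_i$,
$s_i$, $g_i$ are trigonometric polynomials in $t$. Adjoining time and the
running cost to the state turns \eqref{eq:pb} into an analytic Mayer problem
on $\R^{d+2}$, of the kind studied by Poggiolini and Spadini \cite{PS}.

An admissible couple is a \emph{strong local minimizer} if no admissible
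couple whose trajectory is uniformly close to it has lower cost. A switching
time of a bang-bang control is \emph{simple} if one component jumps there,
and \emph{double} if two do.

When all switches are simple, positive definiteness of one quadratic form,
obtained by moving the switching times, is sufficient for the optimality of
a regular extremal \cite{ASZ,MO}. There is also a theory of conjugate
points; see \cite{AM} for a recent and general version. Sarychev \cite{Sar}
allowed multiple switches when the adjoint covector annihilates the brackets
of the switching fields. In \cite{PS} this restriction is removed for one
double switch. The two controls can then be made to switch in either order,
so there are two quadratic forms, and their positivity implies strong local
optimality. The proof inverts the projected maximized flow after examining
each cone on which its linearization is linear. The minimum time problem and
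structural stability are treated in \cite{PS16,Pog}, again for one double
switch.

The authors of \cite{PS} expect their method to apply to several double
switches, with a warning that its complexity rises fast. Here we show how
much of that rise is unavoidable, keeping all the regularity assumptions of
\cite{PS} and fixing the numbers of controls and states.

Theorem \ref{thm:orders} concerns the cones. With $k$ double switches there
are $2^k$ switching orders. Suppose that all the corresponding quadratic
forms are positive definite. Then at most two orders occur, at first order,
along neighboring optimal trajectories if $d=1$. Superpolynomially many can
occur if $d=2$, and all of them can if $d=3$. For $d=2$ we find the exact
exponent when one of the two states is a constant parameter. Without this
restriction we prove only the lower bound.

Theorem \ref{thm:univ} concerns the test itself. We construct a single
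periodic extremal with $d=3$ whose second variation runs a universal
nondeterministic machine. The input of the machine is the slope of the plane
$N_0$, and optimality is lost when the machine accepts. As a result, no
subexponential list of quadratic forms decides coercivity for all slopes,
and the time at which optimality is lost has no computable bound.

Several ideas come from elsewhere. The halving argument of
Section \ref{sec:upper} follows Gusfield's bound for parametric shortest
paths \cite{Gus}, for which Carstensen \cite{Car} proved a quasi-polynomial
lower bound. Exponentially long solution paths of quadratic programs appear
in \cite{MY}. Testing copositivity is coNP-hard \cite{MK}, box-constrained
quadratic programming is hard already for bounded treewidth \cite{DK}, and
global stability of linear model predictive control is undecidable
\cite{Lof}. Coding machines by piecewise affine maps of the plane goes back
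to \cite{Moo,KCG}, and making them reversible by keeping their history goes
back to \cite{Ben}. The difficulty specific to our setting is the strong
Legendre condition. It makes the second variation $C^1$ and the maximized
flow invertible, so that we can neither impose a constraint on a variation
nor erase a variable. Moreover the system is fixed, so the same finite
penalties must control the errors of arbitrarily long computations.

The paper is organized as follows. Section \ref{sec:results} fixes the
assumptions and states the two theorems. In Section \ref{sec:second} we
compute the second variation and show that its coefficients can be
prescribed. Section \ref{sec:flow} studies the linearized flow and proves
Theorem \ref{thm:orders}. Section \ref{sec:univ} constructs the periodic
extremal and proves Theorem \ref{thm:univ}. The Appendix contains two
auxiliary constructions, a piecewise linear homeomorphism and a reversible
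machine.

\section{The results}\label{sec:results}

\subsection{Notation and regularity}

We write $r_\pm:=\max\{\pm r,0\}$. Logarithms are in base $2$. The reference
control is always the square wave
\[
\wh u_1(t)=\wh u_2(t)=\sgn\cos\pi t .
\]
It has the double switching times $\tau_j:=j-\frac12$, $j=1,\dots,k$, where
both components jump by $\Delta_j:=2(-1)^j$. Let $\wh\xi$ be its trajectory
from $\wh\xi(0)=0$. The adjoint vector and the switching functions are
defined by
\begin{gather}
-\dot{\wh\lambda}=\nabla W_t(\wh\xi)+p_0-\wh u_1p_1-\wh u_2p_2,\qquad
\wh\lambda(k)=\nabla c_f(\wh\xi(k)),\label{eq:adj}\\
\sigma_i:=s_i+\scal{p_i}{\wh\xi}-\scal{\wh\lambda}{g_i},\qquad i=1,2.
\label{eq:sigma}
\end{gather}

\begin{assumption}[Regularity]\label{ass:reg}
$\wh\lambda(0)=0$, and $\wh u_i(t)\sigma_i(t)>0$ for $i=1,2$ and every
$t\in[0,k]$ other than the $\tau_j$.
\end{assumption}

\begin{assumption}[Strong Legendre condition]\label{ass:leg}
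$\Delta_j\dot\sigma_i(\tau_j\pm)>0$ for $i=1,2$ and $j=1,\dots,k$.
\end{assumption}

Thus $(\wh\xi,\wh u)$ is a normal extremal for every $N_0$, and each of its
switches satisfies the conditions imposed on the double switch in \cite{PS}.

\subsection{The finite dimensional sub-problem}

Start from $z_0\in\R^d$ and move the $j$-th switch of the $i$-th control to
$\tau_j+\e^j_i$. By Lemma \ref{lem:second} below, the cost changes by
\begin{equation}\label{eq:exp}
J(z_0,\e)+O\big(|(z_0,\e)|^3\big),
\end{equation}
where the \emph{second variation} $J$ is $C^1$ and positively homogeneous of
degree two. Put $\delta^j:=\e^j_2-\e^j_1$. For each \emph{order}
$\nu\in\{-1,1\}^k$, $J$ agrees with a quadratic form $J_\nu$ on the cone
where $\nu_j\delta^j\ge0$ for all $j$. We call $J$ \emph{coercive} if it is
positive on $(N_0\times\R^{2k})\setminus\{0\}$.

For the first theorem we assume:
\begin{equation}\tag{P}\label{eq:P}
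\text{each of the $2^k$ forms $J_\nu(0,\cdot)$ is positive definite on
$\R^{2k}$.}
\end{equation}
Then $J(z_0,\cdot)$ is strongly convex. Its minimizer $\e(z_0)$ is
continuous and positively homogeneous in $z_0$. An order $\nu$ is
\emph{realized} if, for some $z_0\in\R^d$, the minimizer satisfies
$\nu_j\delta^j>0$ for all $j$. Each realized order is followed by locally
optimal controls from initial points arbitrarily close to $0$
(Remark \ref{rem:true}).

Let $\Omega_d(k)$ be the largest number of realized orders among the
problems \eqref{eq:pb} that satisfy Assumptions \ref{ass:reg}, \ref{ass:leg}
and \eqref{eq:P}. Let $\Omega^*_d(k)$ be the same maximum among the problems
in which the first state is a parameter, that is, $g_0,g_1,g_2$ have zero
first component.

\begin{theorem}\label{thm:orders}
The following hold.
\begin{enumerate}
\item[(i)] $\Omega_1(k)\le2$.
\item[(ii)] $\Omega_2(k)\ge\Omega_2^*(k)=k^{(1/2+o(1))\log k}$ as
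$k\to\infty$.
\item[(iii)] $\Omega_d(k)=\Omega^*_d(k)=2^k$ for all $d\ge3$ and $k\ge1$.
\end{enumerate}
\end{theorem}

In the second theorem \eqref{eq:P} is not assumed.

\begin{theorem}\label{thm:univ}
Let $d=3$ and $c_f(\xi)=|\xi|^2$. There are an integer $m$ and coefficients
of period $2m$ with the following properties. For every $\theta\in\R$ and
every integer $N\ge1$, problem \eqref{eq:pb} with
\[
N_0=\{\xi\in\R^3\colon\xi_2=\theta\xi_1\},\qquad k=mN,
\]
satisfies Assumptions \ref{ass:reg} and \ref{ass:leg}. The functions
$\wh\xi$, $\wh\lambda$ are periodic and independent of $\theta$ and $N$.
Moreover:
\begin{enumerate}
\item[(i)] For each $N$, the set of $\theta$ for which $J$ is coercive has
at least $2^{N-1}$ boundary points. So has the set of $\theta$ for which
$(\wh\xi,\wh u)$ is a strong local minimizer.
\item[(ii)] Given a rational $\theta$ and $N$, deciding whether $J$ is
coercive is coNP-complete if $N$ is written in unary, and coNEXP-complete if
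$N$ is written in binary. Deciding strong local optimality is hard for the
same classes.
\item[(iii)] No algorithm decides, given a rational $\theta$, whether
$(\wh\xi,\wh u)$ is a strong local minimizer for every $N$. When it is not,
the first $N$ at which optimality fails is bounded by no computable function
of the length of $\theta$.
\end{enumerate}
\end{theorem}

These lower bounds use only pairs $(\theta,N)$ for which $J$ is coercive or
takes a negative value, so terms of order higher than two play no role. The
margins may, however, be exponentially small in $N$. For binary $N$, part
(ii) and the time hierarchy theorem exclude a polynomial time test
unconditionally.

\begin{remark}
For $k=1$ the two cones are half-spaces, and $J$ is coercive exactly when two
quadratic forms are positive definite \cite[Section 2.2]{PS}. Part (i)
limits every criterion of this type. Indeed, let $Q$ be a quadratic form on
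$\R^3\times\R^{2k}$. If $Q$ is positive definite on $N_0\times\R^{2k}$ for
some $\theta$, it is so on the subspace $\xi_1=\xi_2=0$, and the remaining
condition is the positivity of a Schur complement, a polynomial of degree at
most two in $\theta$. So each form contributes at most two boundary points.
A Boolean combination of such definiteness tests that decides coercivity for
all $\theta$ must therefore involve at least $2^{k/m-2}$ forms.
\end{remark}

\section{The second variation}\label{sec:second}

In this section we compute $J$, relate it to optimality, and show that its
coefficients are subject to no condition other than the Legendre
inequalities.

A \emph{stage} consists of numbers $a_1,a_2$, vectors
$G_1,G_2,P_1,P_2\in\R^d$ and quadratic forms $Q^-,Q^+$ on $\R^d$ such that
\begin{equation}\label{eq:leg}
a_1,\ a_2,\ a_1+b,\ a_2-b>0,\qquad\text{where }
b:=\scal{P_2}{G_1}-\scal{P_1}{G_2}.
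\end{equation}
For $\e\in\R^2$ we write $G\e:=\e_1G_1+\e_2G_2$, $P\e:=\e_1P_1+\e_2P_2$,
$\delta:=\e_2-\e_1$, and
\begin{equation}\label{eq:Theta}
\Theta(z,\e):=\tfrac12(a_1\e_1^2+a_2\e_2^2)+\scal{P\e}{z+\tfrac12G\e}
-\tfrac b4\big(\e_2^2-\e_1^2+\delta|\delta|\big).
\end{equation}
The $j$-th stage of problem \eqref{eq:pb} is given by
\begin{equation}\label{eq:stage}
\begin{gathered}
a_i=\Delta_j\dot\sigma_i(\tau_j-),\qquad G_i=-\Delta_jg_i(\tau_j),\qquad
P_i=\Delta_jp_i(\tau_j),\\
Q^-=\int_{j-1}^{\tau_j}W_t\,dt,\qquad Q^+=\int_{\tau_j}^{j}W_t\,dt .
\end{gathered}
\end{equation}
The control enters $\dot\sigma_i$ only through the term
\begin{equation}\label{eq:bracket}
\sum_{l=1}^2\wh u_l\big(\scal{p_i}{g_l}-\scal{p_l}{g_i}\big).
\end{equation}
Hence $\Delta_j\dot\sigma_1(\tau_j+)=a_1+b$ and
$\Delta_j\dot\sigma_2(\tau_j+)=a_2-b$, so \eqref{eq:leg} is
Assumption \ref{ass:leg}. We mark the data of the $j$-th stage with a
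superscript $j$ when necessary.

\begin{lemma}\label{lem:second}
Under Assumptions \ref{ass:reg} and \ref{ass:leg}, expansion \eqref{eq:exp}
holds with
\begin{equation}\label{eq:J}
J=\sum_{j=1}^k\Big(Q^{j,-}(z_{j-1})+\Theta^j(z_{j-1},\e^j)+Q^{j,+}(z_j)\Big)
+c_f(z_k),\qquad z_j:=z_{j-1}+G^j\e^j .
\end{equation}
\end{lemma}

\begin{proof}
Let $z:=\xi-\wh\xi$ and $v:=u-\wh u$. Integration by parts in \eqref{eq:adj}
gives the exact identity
\begin{equation}\label{eq:exact}
\cC(\xi,u)-\cC(\wh\xi,\wh u)=c_f(z(k))+\int_0^k\Big(W_t(z)
-\sum_iv_i\big(\sigma_i+\scal{p_i}{z}\big)\Big)\,dt .
\end{equation}
Near $\tau_j$ we have $v_i(\tau_j+s)=-\Delta_j(1_{s>0}-1_{s>\e_i})$ and, up
to second order terms,
\[
z(\tau_j+s)=z_{j-1}+\sum_lG_l\big(s_+-(s-\e_l)_+\big).
\]
The terms in $W$ and $c_f$ give the corresponding terms of \eqref{eq:J}. Up
to third order, the contribution of $-\sum v_i\sigma_i$ near $\tau_j$ is
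\[
\tfrac12\big(a_1\e_1^2+a_2\e_2^2+b(\e_1)_+^2-b(\e_2)_+^2\big),
\]
and that of $-\sum v_i\scal{p_i}{z}$ is
\[
\scal{P\e}{z_{j-1}}+\tfrac12\sum_{i,l}\scal{P_i}{G_l}
\big((\e_i)_+^2-(\e_i-\e_l)_+^2+(\e_l)_-^2\big).
\]
In their sum the coefficients of $\scal{P_i}{G_i}$, $\scal{P_1}{G_2}$ and
$\scal{P_2}{G_1}$ are $\frac12\e_i^2$, $\frac12(\e_2^2-\delta_-^2)$ and
$\frac12(\e_1^2-\delta_+^2)$. These are also their coefficients in
\eqref{eq:Theta}.
\end{proof}

The theorem of \cite{PS} covers one double switch. For problem \eqref{eq:pb},
whose final point is free, a direct argument gives what we need.

\begin{lemma}\label{lem:opt}
Let Assumptions \ref{ass:reg} and \ref{ass:leg} hold. If $J$ takes a
negative value on $N_0\times\R^{2k}$, then $(\wh\xi,\wh u)$ is not a strong
local minimizer. If $J$ is coercive, it is a strict strong local minimizer.
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:exp}. For the second, let $U_r$ be
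the set of controls with
\[
\|u-\wh u\|_1=\int_0^k\sum_i(1-\wh u_iu_i)\,dt\le r .
\]
It is convex and weakly compact. Fix an initial point with $|z_0|\le r$. The
cost is weakly continuous in $u$, so it has a minimizer on $U_r$. We claim
that, for small $r$, every such minimizer $u$ is obtained from $\wh u$ by
moving the switching times.

Let $\sigma^u_i$ be given by \eqref{eq:adj}--\eqref{eq:sigma} along $u$. The
gradient of the cost at $u$ is $-\sigma^u$. The constraint defining $U_r$ is
affine and holds strictly at $\wh u$. So there is a multiplier $\mu\ge0$
such that $u_i=\sgn(\sigma^u_i+\mu\wh u_i)$ wherever the argument is
nonzero. As $r\to0$, the state and the adjoint vector converge uniformly to
the reference ones. By \eqref{eq:bracket}, $\dot\sigma_i^u$ is affine in
$u_{3-i}$ and does not contain $u_i$, and Assumption \ref{ass:leg} controls
its sign for $u_{3-i}=\pm1$. Hence there are fixed intervals around the
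$\tau_j$ such that, for small $r$, $\Delta_j\dot\sigma^u_i>0$ a.e.\ on them
and $\wh u_i\sigma_i^u>0$ outside them. On the $j$-th interval
$\Delta_j(\sigma_i^u+\mu\wh u_i)$ is strictly increasing. This proves the
claim.

By \eqref{eq:exp} and coercivity it follows that, for small $r$, the
reference couple is the only minimizer among the couples with $z_0\in N_0$,
$|z_0|\le r$ and $u\in U_r$. Finally, if $\cC(\xi,u)\le\cC(\wh\xi,\wh u)$,
then \eqref{eq:exact} gives $\int\sum|v_i||\sigma_i|=O(\|z\|_\infty)$. Since
the $\sigma_i$ have finitely many zeros, $u\in U_r$ once $\|z\|_\infty$ is
small.
\end{proof}

\begin{remark}\label{rem:true}
Assume \eqref{eq:P}, fix a small $r$, and start from $sz_0$ with
$s\downarrow0$. By the claim above, a minimizer on $U_r$ is given by
displacements $\e_s$ of the switching times. Comparison with $s\e(z_0)$ in
\eqref{eq:exp} gives first $\e_s=O(s)$ and then $\e_s/s\to\e(z_0)$. So an
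order realized at $z_0$ is the order of these minimizers for small $s$.
\end{remark}

\begin{lemma}\label{lem:real}
Let an $m$-periodic sequence of stages be given. There are coefficients of
period $2m$ such that, for all $k$, $c_f$ and $N_0$, problem \eqref{eq:pb}
satisfies Assumptions \ref{ass:reg} and \ref{ass:leg} and has the first $k$
of the given stages. The functions $\wh\xi$, $\wh\lambda$ are periodic and
independent of $k$, $c_f$, $N_0$. If all the $G^j_i$ have zero first
component, so have $g_0,g_1,g_2$.
\end{lemma}

\begin{proof}
A trigonometric polynomial of period $2m$ can be given prescribed values and
derivatives at finitely many points of a period. It can also be given
prescribed integrals over finitely many non-overlapping intervals. In both
cases the reason is that the functionals are linearly independent.

Choose $g_1,g_2,p_1,p_2,W$ according to \eqref{eq:stage}. Choose $g_0$ so
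that $\wh\xi$ vanishes at all integers. Then choose $p_0$ so that the
differential equation in \eqref{eq:adj} has a solution vanishing at all
integers. This solution is $\wh\lambda$ for all $k$ and $c_f$.

Now $\sigma_i-s_i$ is determined. It is continuous, periodic, and smooth on
each $[\tau_j,\tau_{j+1}]$. Choose $s_i$ so that $\sigma_i(\tau_j)=0$ and
$\Delta_j\dot\sigma_i(\tau_j-)=a_i^j$. By \eqref{eq:leg},
Assumption \ref{ass:leg} holds, and so $\wh u_i\sigma_i>0$ in a punctured
neighborhood of each $\tau_j$. Adding a large multiple of $\cos^3\pi t$ to
$s_i$ gives Assumption \ref{ass:reg} and leaves the stages unchanged.
\end{proof}

From now on we only need to design stages. The following ones will be called
\emph{ridge stages}. In them the mean displacement of the two switches moves
the state, and their difference produces a one-sided penalty.

\begin{lemma}\label{lem:ridge}
Let $e\in\R^d$, let $\ell$ be a linear form with $\ell(e)\ne0$, let $K>0$
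and $\kappa\in\R$, and let $Q,Q'$ be quadratic forms. There are a stage and
linear coordinates $(h,\delta)$ on $\R^2$, with $\delta=\e_2-\e_1$, such
that $z':=z+G\e=z+he$ and
\begin{equation}\label{eq:ridge}
Q^-(z)+\Theta(z,\e)+Q^+(z')=Kh^2+\kappa\,\ell(z)_+^2+Q(z)+Q'(z')+R(z,\delta).
\end{equation}
Here $R\ge0$, $R(0,0)=0$, and $R(z,\cdot)$ has exactly one zero for each
$z$. If $\kappa>0$, this zero has the sign of $-\ell(z)$, and the two
quadratic pieces of $\kappa\ell_+^2+R$ are nonnegative forms with a positive
coefficient of $\delta^2$.
\end{lemma}

\begin{proof}
Since $\ell_+^2=\ell^2-(-\ell)_+^2$, we may assume $\kappa\ge0$. Changing
the sign of $e$ and rescaling $\ell$, we may assume $\ell(e)=1$. For
$\beta\in[0,1)$ take
\[
a_1=a_2=a:=\frac1{4K},\qquad G_1=G_2=ae,\qquad P_2=-P_1=\frac\beta2\ell .
\]
Then $b=\beta a$, so \eqref{eq:leg} holds, and $h=a(\e_1+\e_2)$. Take
$Q^+=Q'$ and $Q^-=Q+K\beta^2\ell^2/(1-\beta)$. By \eqref{eq:Theta}, the left
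side of \eqref{eq:ridge} equals $Kh^2+Q(z)+Q'(z')$ plus
\[
\frac{a(1-\beta)}4\Big(\delta+\frac{\beta\,\ell(z)}{a(1-\beta)}\Big)^2
+\frac{a\beta}2\,\delta_-^2 .
\]
This expression is strictly convex in $\delta$, with minimum
$2K\beta^3\ell(z)_+^2/(1-\beta^2)$. If $\beta>0$, the minimizer has the sign
of $-\ell(z)$. Choose $\beta$ so that $2K\beta^3/(1-\beta^2)=\kappa$.
\end{proof}

By the \emph{cost} of a ridge stage we mean the right side of
\eqref{eq:ridge} without $R$. If all the stages are ridge stages, dropping
the terms $R$ affects neither the coercivity of $J$ nor the existence of a
negative value.

\section{The linearized flow and the number of orders}\label{sec:flow}

Part (i) of Theorem \ref{thm:orders} is immediate, since $\e(z_0)$ is
positively homogeneous. For part (ii) we write the stationarity conditions of
$J$ as a discrete flow. Let $\lambda_j$ be the gradient with respect to
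$z_j$, for fixed $\e$, of the terms of \eqref{eq:J} that follow the $j$-th
stage. In particular $\lambda_k=\nabla c_f(z_k)$.

\begin{lemma}\label{lem:flow}
The equation $\partial J/\partial\e^j=0$, together with the recursions for
$z$ and $\lambda$, defines a homeomorphism
$S_j\colon(z_{j-1},\lambda_{j-1})\mapsto(z_j,\lambda_j)$. The sign of
$\delta^j$ is that of a linear form in $(z_{j-1},\lambda_{j-1})$, and also
that of a linear form in $(z_j,\lambda_j)$. The map $S_j$ is linear on each
of the sets $\{\delta^j\ge0\}$ and $\{\delta^j\le0\}$.
\end{lemma}

\begin{proof}
The forms $Q^\pm$ contribute the linear isomorphisms
$(z,\lambda)\mapsto(z,\lambda-\nabla Q^\pm(z))$, so we may assume that they
vanish. Then $z'=z+G\e$ and $\lambda'=\lambda-P\e$. Put
$r_i:=\scal{P_i}{z}+\scal{\lambda}{G_i}$. The equations
$\partial\Theta/\partial\e_i+\scal{\lambda'}{G_i}=0$ become
\begin{equation}\label{eq:euler}
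a_1\e_1+b\delta_-=-r_1,\qquad a_2\e_2-b\delta_+=-r_2 .
\end{equation}
They imply
\begin{equation}\label{eq:kink}
\frac{r_1}{a_1}-\frac{r_2}{a_2}
=\frac{a_2-b}{a_2}\,\delta_+-\frac{a_1+b}{a_1}\,\delta_- .
\end{equation}
By \eqref{eq:leg}, this determines $\delta$, with the sign of the left side,
and then \eqref{eq:euler} determines $\e$. In terms of
$r_i':=\scal{P_i}{z'}+\scal{\lambda'}{G_i}$, equations \eqref{eq:euler} read
$(a_1+b)\e_1+b\delta_+=-r_1'$ and $(a_2-b)\e_2-b\delta_-=-r_2'$. Thus
\[
\frac{r_1'}{a_1+b}-\frac{r_2'}{a_2-b}
=\frac{a_1}{a_1+b}\,\delta_+-\frac{a_2}{a_2-b}\,\delta_- ,
\]
and the same argument applies backward in time.
\end{proof}

In the next two subsections $z=(w,x)\in\R^2$ and the $G_i$ have zero first
component. Then $w$ is constant, and the first component of the adjoint
vector does not enter the $r_i$. We write $\lambda$ for the second
component. For fixed $w$, each $S_j$ is a homeomorphism of the
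$(x,\lambda)$-plane, and Lemma \ref{lem:flow} holds with ``affine'' in place
of ``linear''.

\subsection{The upper bound for a scalar state with a parameter}
\label{sec:upper}

Assume \eqref{eq:P}. By continuity and homogeneity, every realized order is
realized with $w=1$ or $w=-1$. Fix one of these values.

Along the minimizers, $x_j$ is a strictly monotone function of $x_0$.
Indeed, suppose that two minimizers have the same $x_j$. Their variables
$\e^{j+1},\dots,\e^k$ minimize the same strictly convex function, so they
coincide. Hence the $\lambda_j$ coincide, and by Lemma \ref{lem:flow} so do
the $x_0$. Thus $x_0\mapsto x_j$ is continuous and injective.

Consider now arbitrary orbits of the maps $S_j$ over a window of consecutive
stages. The \emph{itinerary} of an orbit records, for each stage of the
window, whether $\delta^j>0$. A convex combination of two orbits with the
same itinerary is an orbit with that itinerary. A finite family of orbits is
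\emph{ordered} if it can be numbered so that the $x$-coordinates are strictly
monotone at each time of the window. Suppose that an ordered family is
collinear at one end of the window. A member lying between two members with
the same itinerary is then a convex combination of them, because an orbit is
determined by either endpoint. So the members with a given itinerary are
consecutive.

Let $f(n)$ be the largest number of itineraries in an ordered family that is
collinear at one end of a window of at most $n$ stages. Thus $f(0)=1$, and
the number of realized orders for our value of $w$ is at most $f(k)$, since
the minimizers end on the line $\lambda=\partial_xc_f$.

\begin{lemma}
$f(n)\le f(n-1)+2f(\lfloor n/2\rfloor)$ for all $n\ge1$.
\end{lemma}

\begin{proof}
Take an ordered family over $n$ stages that is collinear at the initial
time; the other case is symmetric. The first $n-1$ stages divide it into at
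most $f(n-1)$ classes of consecutive orbits. We count the classes that the
last stage splits.

Let $\phi$ be the affine function whose sign is that of $\delta$ at the last
stage. For each split class, some convex combination of two of its members,
taken over the first $n-1$ stages, ends on the line $\phi=0$. Choose one such
orbit for each split class. The chosen orbits have distinct itineraries.
They are ordered, because each lies between members of its class. They are
collinear at \emph{both} ends of the shortened window.

Cut this window into two parts of at most $\lfloor n/2\rfloor$ stages. Along
the chosen family, the itinerary over either part changes fewer than
$f(\lfloor n/2\rfloor)$ times. Consecutive orbits differ over at least one
part. Hence there are at most $2f(\lfloor n/2\rfloor)$ of them.
\end{proof}

Summing gives $f(n)\le3nf(\lfloor n/2\rfloor)$. Iterating,
\begin{equation}\label{eq:upper}
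\log\Omega_2^*(k)\le1+\sum_{0\le i\le\log k}\log(3k/2^i)
=\tfrac12\log^2k+O(\log k).
\end{equation}

\subsection{The matching lower bound}

For an affine function $\phi$ on the $(x,\lambda)$-plane put
$\vec\phi:=(\partial_\lambda\phi,-\partial_x\phi)$. For nonconstant $\phi$,
the \emph{half-shear} of strength $\gamma$ is the map
\[
Z\mapsto Z+\gamma\,\phi(Z)_+\vec\phi .
\]
It preserves $\phi$, and its inverse is the half-shear of strength
$-\gamma$. We call it \emph{elementary} if $\phi=x-\beta$ or
$\phi=\lambda-\beta$ with $|\beta|<1$. Given a sequence of half-shears, the
\emph{sign sequence} of a point lists the signs of the successive functions
$\phi$ along its orbit. It is \emph{strict} if none of the signs is zero.

\begin{lemma}\label{lem:shear}
For each $k$ there is $\eta>0$ with the following property. If $k$
elementary half-shears have strengths $0<|\gamma|<\eta$, then
$\Omega_2^*(k)$ is at least the number of strict sign sequences of points of
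the axis $\lambda=0$.
\end{lemma}

\begin{proof}
Take $w=1$ and consider a stage with $a_1=a_2=1$ and $Q^\pm=0$. The
functions $r_1,r_2$ can be any affine functions, provided
$b=dr_2(\vec r_1)$ lies in $(-1,1)$. Put $\phi:=r_1-r_2$. By
\eqref{eq:euler} and \eqref{eq:kink}, $\delta$ has the sign of $\phi$, and
\[
S(Z)=\begin{cases}
Z-r_2(Z)(\vec r_1+\vec r_2)-\phi(Z)\,\vec r_1/(1+b)&\text{if }\phi(Z)\le0,\\
Z-r_1(Z)(\vec r_1+\vec r_2)+\phi(Z)\,\vec r_2/(1-b)&\text{if }\phi(Z)\ge0.
\end{cases}
\]
Let $L$ be the affine map in the first line. Then
$dL(\vec\phi)=(1-b)\vec r_1-(1+b)\vec r_2$, and subtracting the two lines
gives
\[
S(Z)=L\Big(Z-\frac b{1-b^2}\,\phi(Z)_+\vec\phi\Big).
\]
Given a nonconstant affine $\phi_0$ and $\gamma\ne0$, let $\psi$ be the
linear form of least norm with $\psi(\vec\phi_0)=1$. Take $r_2=\pm s\psi$
and $r_1=r_2+s\phi_0$, so that $b=\pm s^2$. Choose the sign and $s\in(0,1)$
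so that $\mp s^4/(1-s^4)=\gamma$. Then $S$ is the half-shear defined by
$(\phi_0,\gamma)$, followed by $L$. As $\gamma\to0$ we have $G_i,P_i\to0$
and $L\to\mathrm{id}$, uniformly for $\phi_0$ in a compact set of
nonconstant functions.

Let $H_1,\dots,H_k$ be the inverses of the given half-shears, in reverse
order. An affine conjugate of a half-shear is a half-shear. Starting from
$A_0=\mathrm{id}$, we can therefore choose the stages successively so that
\[
S_j=L_jA_{j-1}H_jA_{j-1}^{-1}=A_jH_jA_{j-1}^{-1},\qquad A_j:=L_jA_{j-1}.
\]
For small $\eta$, all the $A_j$ are close to the identity and all the
$G_i^j,P_i^j$ are small. So $A_k$ maps the axis onto a line
$\lambda=\alpha x+\alpha'$ with $\alpha,\alpha'$ small. Put
$c_f:=\frac12\alpha x^2+\alpha'wx$.

Every $J_\nu(0,\e)$ is close to $\frac12|\e|^2$, so \eqref{eq:P} holds. The
orbits that end on the above line are stationary, hence minimizing. Their
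orders are the sign sequences of the points of the axis, read backward.
Lemma \ref{lem:real} supplies a problem with these stages.
\end{proof}

Call $(n,r)$ \emph{attainable} if there are compositions $\Phi$ of $n$
elementary half-shears, with arbitrarily small strengths, such that the
second coordinate of $\Phi(x,0)$ takes nonzero values of alternating signs at
some points $x_0<\dots<x_r$. The map
$\lambda\mapsto\lambda+\gamma x_+-3\gamma(x-\frac12)_+$ shows that $(2,1)$
is attainable. The next lemma multiplies the oscillations: we perturb the
image of the axis and then undo $\Phi$, so that only the perturbation
remains.

\begin{lemma}\label{lem:amplify}
If $(n,r)$ is attainable, then so is $(2n+q+1,\,qr)$ for every integer
$q\ge1$.
\end{lemma}

\begin{proof}
Take $\Phi$ with strengths so small that $\Phi-\mathrm{id}$ is
$\frac14$-Lipschitz. Then $\Phi(x,0)=(X,g(X))$, where $X$ is an increasing
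function of $x$ and $g\colon\R\to\R$ is continuous and piecewise affine. The
homeomorphism $\Phi$ maps the two sides of the axis onto the two sides of
the graph of $g$.

For some $l\in(0,1)$, the function $g$ passes across $[-l,l]$ on each of $r$
non-overlapping intervals. Choose levels $-l<l_0<\dots<l_q<l$ that are not
values of $g$ at its break points. There is a linear combination $F$ of the
$q+1$ functions
$(\lambda+l)_+,(\lambda-l_0)_+,\dots,(\lambda-l_{q-1})_+$ with
$F(l_i)=(-1)^i$. Put
\[
\Xi(x,\lambda):=(x+sF(\lambda),\lambda),\qquad
\Psi:=\Phi^{-1}\circ\Xi\circ\Phi .
\]
For small $s>0$, $\Psi$ is a composition of $2n+q+1$ elementary half-shears
of small strength.

In each passage take the first point at which $g$ reaches each level. These
$q+1$ points occur in the order of the levels or in the reverse order, and
$g'$ has the same nonzero sign at all of them. At such a point $X$, for small
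$s$, the point $\Xi(X,g(X))$ is above the graph if $g'(X)F(g(X))<0$ and below
it if $g'(X)F(g(X))>0$. So each passage gives $q$ sign changes of the second
coordinate of $\Psi(x,0)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:orders}(ii)]
Apply Lemma \ref{lem:amplify} with $q=2,4,\dots,2^i$. This shows that
$(n_i,2^{i(i+1)/2})$ is attainable, where $n_0=2$ and
$n_i=2n_{i-1}+2^i+1=(i+3)2^i-1$. Let $i$ be the largest index with $n_i<k$,
so that $i=\log k-O(\log\log k)$. Append $k-n_i$ half-shears with
$\phi=\lambda$.

By small successive changes of the parameters, make all the strengths
nonzero and the sign sequences of the points $x_0,\dots,x_r$ strict. The
signs in position $n_i+1$ still alternate. The points of the axis with a
given sign sequence form an interval, so these $r+1$ sequences are distinct.
Lemma \ref{lem:shear} gives
\[
\log\Omega_2^*(k)\ge\tfrac12\log^2k-O(\log k\log\log k).
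\]
Together with \eqref{eq:upper}, this proves the claim.
\end{proof}

\subsection{Three states}

\begin{proof}[Proof of Theorem \ref{thm:orders}(iii)]
It suffices to show $\Omega_3^*(k)=2^k$. The coordinates of $z_j$ will be
$w$, $t_{j-1}$ and $t_j$; the $j$-th stage replaces $t_{j-2}$ by $t_j$. For
small $\eta>0$ give this stage the cost
\[
\eta^j(t_j-2t_{j-1}-\eta t_{j-2}-w)^2+\eta^{j-1}(t_{j-1}+6t_{j-2}-w)_+^2,
\]
and let $c_f=0$. The first term is $\eta^{j+1}(t_j-t_{j-2})^2$ plus
quadratic forms in $z_{j-1}$ and in $z_j$, so Lemma \ref{lem:ridge} applies.
By its last assertion every $J_\nu$ is nonnegative. If $J_\nu(0,\e)=0$, then
all the $t_j$ vanish, and then all the $\delta^j$. So \eqref{eq:P} holds.

Fix $z_0$ with $w=1$. Divided by $2\eta^j$, the stationarity condition for
$t_j$, $1\le j\le k$, is
\[
(t_j-2t_{j-1}-1)+(t_j+6t_{j-1}-1)_+=O\big(\eta(1+|t|)\big),
\]
with the second term absent for $j=k$. The left side is increasing in $t_j$
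with slope at least one. By induction on $j$ we get $|t|\le C(1+\eta|t|)$,
so $t$ stays bounded as $\eta\to0$. In the limit,
\[
t_j=1-2|t_{j-1}|,\qquad t_j+6t_{j-1}-1=6t_{j-1}-2|t_{j-1}|,
\qquad1\le j<k .
\]
The tent map $t\mapsto1-2|t|$ maps each of $(-1,0)$ and $(0,1)$ onto
$(-1,1)$. So we can choose $t_0$ to give the limits $t_0,\dots,t_{k-2}$ any
prescribed nonzero signs. We can then choose $t_{-1}$ to prescribe the sign
of $t_0+6t_{-1}-1$. By Lemma \ref{lem:ridge}, this prescribes the signs of
$\delta^2,\dots,\delta^k$ and of $\delta^1$ for small $\eta$. One value of
$\eta$ serves for all the $2^k$ initial points, and Lemma \ref{lem:real}
completes the proof.
\end{proof}

\section{A universal periodic extremal}\label{sec:univ}

In this section $d=3$ and $z=(w,x,y)$. All the stages are ridge stages with
rational data. We first show that the second variation can charge for
deviating from a piecewise linear homeomorphism. We then choose a
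homeomorphism that performs one step of a machine.

\subsection{Programs}

A \emph{program} is a finite list of instructions of two kinds:
\begin{itemize}
\item a \emph{move} $z\mapsto z+\gamma\,\ell(z)_+e$, where $\ell(e)=1$ and
$\gamma>-1$;
\item a \emph{test} $\ell(z)\le0$, where $\ell\ne0$, which leaves $z$
unchanged.
\end{itemize}
The inverse of a move is the move with $-\gamma/(1+\gamma)$ in place of
$\gamma$. So the composition $T$ of the moves is a Lipschitz, positively
homogeneous homeomorphism. Let $\cK$ be the closed cone of initial points
that pass every test when the list is executed.

We represent a test by one ridge stage, with cost $h^2+\ell(z)_+^2$. We
represent a move by two ridge stages, $z\to z+he\to z+(h+h')e$, with total
cost
\begin{equation}\label{eq:move}
h^2+\gamma\,\ell(z)_+^2+h'^2+\kappa\,\ell(z+he)_+^2,\qquad
\kappa:=-\frac\gamma{1+\gamma}>-1 .
\end{equation}
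The function $h\mapsto h^2+\kappa(\ell(z)+h)_+^2$ is strongly convex. Its
minimum, a Moreau envelope, is $-\gamma\ell(z)_+^2$ and is attained at
$h=\gamma\ell(z)_+$. Hence \eqref{eq:move} vanishes for $h=\gamma\ell(z)_+$,
$h'=0$, and is at least
\begin{equation}\label{eq:movelow}
\min\{1,1+\kappa\}\big(h-\gamma\ell(z)_+\big)^2+h'^2 .
\end{equation}
The \emph{exact run} uses these values for the moves and $h=0$ for the
tests.

\begin{lemma}\label{lem:prog}
Suppose that the stages of a program lead from $z$ to $z'$ with total cost
$E$. Then
\begin{equation}\label{eq:prog}
|z'-Tz|^2+\dist(z,\cK)^2\le CE,
\end{equation}
where $C$ depends only on the program. If $E=0$, the run is exact. The exact
run has $z'=Tz$ and $E\le C|z|^2$, with $E=0$ if $z\in\cK$.
\end{lemma}

\begin{proof}
Only \eqref{eq:prog} needs a proof. By \eqref{eq:movelow} and Lipschitz
continuity, the state after each instruction is within $C\sqrt E$ of its
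value along the exact run. This bounds $|z'-Tz|$. It also gives
$F(z)\le C\sqrt E$, where $F(z)$ is the sum of the positive parts of the
tested forms along the exact run from $z$.

The function $F$ is nonnegative, has zero set $\cK$, and is linear on each of
finitely many closed polyhedral cones covering $\R^3$. Write $z$ as a
nonnegative combination of the generators of such a cone, and delete the
generators at which $F>0$. The result lies in $\cK$, within $CF(z)$ of $z$.
\end{proof}

\subsection{Coding a machine}

A \emph{reversible machine} has states $0,\dots,q_*$, letters
$0,\dots,B/2-1$ with $B$ even, and an injective partial map
$(q,\sa)\mapsto(q',\sa')$ whose instances are called \emph{rules}. Each
state is declared left-moving or right-moving. In one step the machine
applies a rule to its state and the scanned letter, and then moves the head
in the direction of the new state. No rule applies in the accepting state
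$q_*$.

A configuration is a triple $(q,\sA,\sV)$. The infinite word $\sA$ is read
leftward, starting with the scanned letter, and $\sV$ is the infinite word to
the right of the head. For $q\ne q_*$ we say that $(q,\sA)$ is
\emph{accepted within $N$ steps} if, for \emph{some} $\sV$, the machine
reaches $q_*$ from $(q,\sA,\sV)$ in at most $N$ steps. We use the machine of
Lemma \ref{lem:machine} in the Appendix.

Put $\iota_{\sa}(s):=(s+2\sa)/B$. The intervals $\iota_{\sa}[0,1]$ lie in
$[0,1]$, at mutual distances at least $1/B$. For a finite word $\sV$, let
$\iota_{\sV}$ be the composition of the maps of its letters. Code an infinite
word by $[\sa_1\sa_2\dots]:=\sum2\sa_iB^{-i}$, and a configuration by the
point $(x,y)=(2q+[\sA],[\sV])$ of the plane $w=1$. A rule
$(q,\sa)\mapsto(q',\sa')$ acts on codes by
\begin{align}
\big(2q+\iota_{\sa}(s),\,t\big)&\mapsto\big(2q'+s,\,\iota_{\sa'}(t)\big)
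&&\text{if $q'$ moves left},\label{eq:left}\\
\big(2q+\iota_{\sa}(s),\,\iota_{\sfb}(t)\big)&\mapsto
\big(2q'+\iota_{\sfb}\iota_{\sa'}(s),\,t\big)
&&\text{if $q'$ moves right},\label{eq:right}
\end{align}
where $\sfb$ is any letter. As $(s,t)$ ranges over $[0,1]^2$, these formulas
define finitely many affine maps of rectangles $R_i\to R_i'$. They are
$B$-Lipschitz in the maximum norm.

The $R_i$ are pairwise disjoint. By reversibility, so are the $R_i'$. Within
either family, any two projections on the $x$-axis are equal or disjoint. By
Lemma \ref{lem:boxes} in the Appendix, there is a program such that $T$
preserves $w$, $\cK$ is the cone over $\{1\}\times\bigcup R_i$, and $T$ is
given on these rectangles by \eqref{eq:left}--\eqref{eq:right}. We fix such a
program. Note that
\begin{equation}\label{eq:cone}
|z|\le Cw\qquad\text{on }\cK\cup T\cK .
\end{equation}

\subsection{One period}

Let $\rho>0$ be a small rational number, and put
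$\ell_*(z):=x-(2q_*-\frac12)w$. This form is at least $\frac12$ on the codes
with state $q_*$, and at most $-\frac12$ on all other codes. A \emph{period}
consists of the following $m$ stages:
\begin{enumerate}
\item the stages of the program;
\item a \emph{reward} stage, with cost $h^2-\rho\,\ell_*(z)_+^2$;
\item three stages, one for each coordinate, that change its value from $s$
to $s'$ with cost
\[
(s'/\rho-s)^2=\rho^{-1}(s'-s)^2+(1-\rho^{-1})s^2+(\rho^{-2}-\rho^{-1})s'^2 .
\]
\end{enumerate}
The last three stages contract the variation. Their purpose is to make an
early error more expensive than any later reward that it could bring. We
extend the exact run by taking $h=0$ and $s'=\rho s$.

Repeat the period $N$ times. Changing notation, write the variation after $j$
periods as $\rho^jz_j$. By homogeneity, the second variation without the
terms $R$ is
\begin{equation}\label{eq:Phi}
\Phi=\sum_{j=1}^N\rho^{2j-2}\big(E_j-\rho\,\ell_*(\tilde z_j)_+^2\big)
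+\rho^{2N}|z_N|^2 .
\end{equation}
Here $\rho^{j-1}\tilde z_j$ is the variation entering the $j$-th reward
stage, and $E_j\ge0$ collects all the other terms of the $j$-th period. By
Lemma \ref{lem:prog} and the form of the last four stages,
\begin{equation}\label{eq:Ej}
|z_j-Tz_{j-1}|^2+\dist(z_{j-1},\cK)^2+|z_j-\tilde z_j|^2\le CE_j .
\end{equation}
From now on $C$ denotes constants that depend only on the machine and the
program, and not on $\rho$ or $N$.

\begin{proposition}\label{prop:main}
There is a rational $\rho>0$ such that the following holds for all $N\ge1$,
all $q\ne q_*$ and all $\sA$, with $\theta:=2q+[\sA]$ and
$N_0=\{x=\theta w\}$. If $(q,\sA)$ is accepted within $N$ steps, then $J$
takes a negative value on $N_0\times\R^{2k}$. Otherwise $J$ is coercive.
\end{proposition}

\begin{proof}
Suppose that the machine reaches $q_*$ from $(q,\sA,\sV)$ at step $t\le N$.
Use the exact run from $z_0=(1,\theta,[\sV])$. Then $E_j=0$ for $j\le t$ and
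$\ell_*(\tilde z_t)\ge\frac12$. For $j>t$ we have $E_j\le C|z_{j-1}|^2$ and
$|z_j|\le C|z_{j-1}|$, while $|z_t|\le C$. For small $\rho$ it follows that
\[
\Phi\le-\tfrac14\rho^{2t-1}+C\rho^{2t}<0 .
\]

Conversely, suppose that $\Phi\le0$ at a nonzero variation with
$z_0\in N_0$. We construct an accepting computation in three steps.

\medskip\noindent
\emph{Step 1: the errors before the first reward are small.}
By \eqref{eq:Ej}, $\ell_*(\tilde z_j)_+^2\le2\ell_*(z_j)_+^2+CE_j$. So, for
small $\rho$,
\begin{equation}\label{eq:low}
0\ge\sum_{j=1}^N\rho^{2j-2}\big(\tfrac12E_j-2\rho\,\ell_*(z_j)_+^2\big)
+\rho^{2N}|z_N|^2 .
\end{equation}
If $\ell_*(z_j)\le0$ for all $j\ge1$, then all the $E_j$ vanish and $z_N=0$.
The run is then exact and $T^Nz_0=0$, so the variation is zero. Hence there
is a first $t\in\{1,\dots,N\}$ with $\ell_*(z_t)>0$. Normalize so that
$|z_t|=1$.

By \eqref{eq:Ej}, $|z_j|^2\le C(|z_{j-1}|^2+E_j)$. For small $\rho$ this
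gives
\[
\tfrac12E_j-2\rho\,\ell_*(z_j)_+^2\ge\rho^2|z_j|^2-|z_{j-1}|^2 .
\]
By telescoping, the terms of \eqref{eq:low} with $j>t$ sum to at least
$-\rho^{2t}$. Therefore $\sum_{j\le t}\rho^{2j-2}E_j\le C\rho^{2t-1}$. With
$r:=\sqrt\rho$ we obtain
\begin{equation}\label{eq:small}
\sqrt{E_j}\le Cr^{2(t-j)+1}\le Cr^{t-j+1},\qquad1\le j\le t .
\end{equation}

\medskip\noindent
\emph{Step 2: passing to the plane $w=1$.}
For $0\le j<t$ let $\zeta_j$ be a point of $\cK$ nearest to $z_j$, and put
$\zeta_t:=z_t$. Let $\eta_j:=r^{t-j}$ for $j<t$ and $\eta_t:=r$. By
\eqref{eq:Ej} and \eqref{eq:small},
\[
|\zeta_0-z_0|\le C\eta_0,\qquad|\zeta_j-T\zeta_{j-1}|\le C\eta_j
\quad(1\le j\le t).
\]
Since $T$ preserves $w$, the $w$-coordinates of all the $\zeta_j$ differ by
at most $Cr$. Moreover $|T\zeta_{t-1}|=1+O(r)$. By \eqref{eq:cone}, for
small $\rho$ all these coordinates lie in $[1/C,2]$, and all the $\zeta_j$
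are bounded by $C$. Let $\pi_j$ be $\zeta_j$ divided by its $w$-coordinate.
Then
\begin{equation}\label{eq:pseudo}
|x(\pi_0)-\theta|\le C\eta_0,\qquad|\pi_j-T\pi_{j-1}|\le C\eta_j,\qquad
x(\pi_t)>2q_*-\tfrac12,
\end{equation}
and for $j<t$ the point $\pi_j$ lies in some rectangle $R_{i_j}$.

\medskip\noindent
\emph{Step 3: a true computation follows the same rectangles.}
Call a \emph{segment} a set of the form
$\{2q'+[\sA']\}\times\iota_{\sV}[0,1]$, with $\sV$ a finite, possibly empty,
word. If a segment $I$ meets $R_i$, then $T(I\cap R_i)$ is a segment, by
\eqref{eq:left}--\eqref{eq:right}. If not, its distance from $R_i$ is at
least $1/B$. Distances here are in the maximum norm.

Put $I_0:=\{\theta\}\times[0,1]$ and $I_{j+1}:=T(I_j\cap R_{i_j})$, and let
$d_j:=\dist(\pi_j,I_j)$. If $d_j<1/B$, then $I_j$ meets $R_{i_j}$. Both sets
are products of intervals and $\pi_j\in R_{i_j}$, so
$\dist(\pi_j,I_j\cap R_{i_j})=d_j$. By \eqref{eq:pseudo} we get
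$d_0\le C\eta_0$ and $d_{j+1}\le Bd_j+C\eta_{j+1}$. For small $\rho$,
induction now shows that all the $I_j$ with $j\le t$ are segments, and that
\[
d_j\le C\sum_{i\le j}B^{j-i}\eta_i\le C\Big(r+\sum_{n\ge1}(Br)^n\Big)
<\frac1B .
\]
Since $d_t<\frac12$, the last inequality in \eqref{eq:pseudo} forces the
state of $I_t$ to be $q_*$. Take the code of a configuration in $I_t$ and
pull it back through \eqref{eq:left}--\eqref{eq:right}. We obtain a
configuration $(q,\sA,\sV)$ from which the machine reaches $q_*$ in $t\le N$
steps.

We have imposed finitely many smallness conditions on $\rho$, none of which
depends on $N$, $q$ or $\sA$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:univ}}

Fix $\rho$ as in Proposition \ref{prop:main} and apply Lemma \ref{lem:real}
to the periodic sequence of stages. By Lemma \ref{lem:opt}, for
$\theta=2q+[\sA]$ with $q\ne q_*$ the following are equivalent: $J$ is
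coercive; $(\wh\xi,\wh u)$ is a strong local minimizer; $(q,\sA)$ is not
accepted within $N$ steps. If $\sA$ is a finite word followed by zeros, then
$\theta$ is rational, of length linear in the length of that word.

(i) Let $\sV\in\{0,1\}^{N-1}$. By Lemma \ref{lem:machine}(b), the interval
$2q_1+\iota_{\sV}[0,1]$ contains a value of $\theta$ for which the three
properties hold and one for which they fail. So it contains a boundary point
of each of the two sets. These $2^{N-1}$ intervals are disjoint.

(ii) By Lemma \ref{lem:machine}(a), every language in NP reduces in
polynomial time to acceptance within $N$ steps with $N$ in unary. Every
language in NEXP does so with $N$ in binary. This proves both hardness
claims.

For membership we use Vavasis's theorem \cite{Vav}: deciding whether a
rational quadratic function is nonpositive at some point of a rational
polyhedron is in NP. For rational $\theta$, the function $\Phi$ has $mN+2$
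variables. It is a rational quadratic form plus at most $mN$ rational terms
$\kappa\ell_+^2$. It fails to be coercive exactly when it is nonpositive
somewhere on the boundary of the cube $[-1,1]^{mN+2}$. Guess a facet of the
cube and the signs of the forms $\ell$, and apply Vavasis's theorem. This
takes nondeterministic time polynomial in $N$ and in the length of $\theta$,
which gives membership in both cases.

(iii) Apply Lemma \ref{lem:machine}(a) to a Turing machine with an
undecidable language. An input is accepted exactly when optimality fails for
some $N$ at the corresponding $\theta$. A computable bound on the first such
$N$ would decide the language, since acceptance within a given number of
steps is decidable. \qed

\section{Appendix: Piecewise linear maps and reversible machines}

\subsection{Rearranging rectangles}

We identify the plane $w=1$ with $\R^2$. A finite family of disjoint,
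nondegenerate, closed rational rectangles in $[0,M]\times[0,1]$, with sides
parallel to the axes, is \emph{stacked} if any two projections on the
$x$-axis are equal or disjoint. The \emph{standard map} between two
rectangles is the product of the increasing affine bijections between their
sides.

\begin{lemma}\label{lem:boxes}
Let $R_1,\dots,R_n$ and $R_1',\dots,R_n'$ be stacked families. There is a
program with rational data such that $T$ preserves $w$, $\cK$ is the cone
over $\bigcup R_i$, and $T$ restricts to the standard map $R_i\to R'_i$ for
each $i$.
\end{lemma}

\begin{proof}
Let $\mathcal G$ be the group generated by the rational moves whose vector
$e$ has zero $w$-component. If $\ell(e)=1$ and $\ell(v)=0$, then the move
with data $(\ell,e+v,\gamma=1)$, followed by the move with data
$(\ell,e,\gamma=-\frac12)$, is the shear $z\mapsto z+\ell(z)_+v$.

Let $f$ be continuous and piecewise affine with rational data. On a bounded
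interval, $f$ is a linear combination of functions $(x-\beta)_+$. If $f$ is
strictly increasing, it is also, on such an interval, a composition of maps
$x\mapsto x+\gamma(x-\beta)_+$ with $\gamma>-1$. To see this, extend $f$ to
an increasing map equal to the identity near $-\infty$, and create its break
points from left to right. Hence, on any bounded subset of $w=1$, elements of
$\mathcal G$ realize the shear $(x,y)\mapsto(x,y+f(x))$, the map
$(x,y)\mapsto(f(x),y)$ for increasing $f$, and the same maps with $x$ and $y$
exchanged.

A vertical shear, constant on each $x$-projection, makes the $y$-projections
of the $R_i$ disjoint. A horizontal shear, constant on each of these, then
makes the $x$-projections disjoint and ordered by the index $i$. A second
vertical shear does the same for the $y$-projections. After increasing
changes of $x$ and $y$, we obtain $\Gamma\in\mathcal G$ that restricts to
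the standard maps $R_i\to D_i\times D_i$, where $D_i:=[2i,2i+1]$. Construct
$\Gamma'$ in the same way for the $R_i'$.

The program first tests $0\le x\le Mw$ and $0\le y\le w$. This leaves only
the cone over $[0,M]\times[0,1]$. It then applies $\Gamma$. Let $\chi(x)$ be
the distance from $x$ to $\bigcup D_i$. Let $f$ be continuous and piecewise
affine, and equal to $2i+\frac12$ within distance $\frac14$ of $D_i$. The
inequalities
\[
|y-f(x)|\le\tfrac12-2\chi(x),\qquad|x-f(y)|\le\tfrac12-2\chi(y)
\]
define exactly $\bigcup D_i\times D_i$. Indeed, they hold on these squares.
Conversely, the first forces $x$ to be within $\frac14$ of some $D_i$ and $y$
to lie in that $D_i$, and the second then forces $x\in D_i$. Each of the four
one-sided inequalities is checked by a shear, a linear test and the inverse
shear. Finally the program applies $(\Gamma')^{-1}$.
\end{proof}

\subsection{The machine}

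\begin{lemma}\label{lem:machine}
There is a reversible machine with the following properties.
\begin{enumerate}
\item[(a)] For each nondeterministic Turing machine there are a polynomial
$\Pi$ and a polynomial time map sending an input $X$ to a pair $(q,\sA)$,
where $q\neq q_*$ and $\sA$ is a finite word followed by zeros. If $X$ is
accepted in $n$ steps, then $(q,\sA)$ is accepted within $\Pi(n+|X|)$ steps.
If $X$ is not accepted, then $(q,\sA)$ is never accepted.
\item[(b)] There are a state $q_1$ and a letter $\#$ such that, for every
$\sV\in\{0,1\}^n$, the pair $(q_1,\sV\#00\dots)$ is accepted within $n+1$
steps, while $(q_1,\sV00\dots)$ is never accepted.
\end{enumerate}
\end{lemma}

\begin{proof}
We start from a nondeterministic queue automaton. A transition $\sa$ is
allowed in a state $p(\sa)$. It removes a symbol $s(\sa)$ from the front of
the queue, appends a word $v(\sa)$ of length one or two, and leads to the
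state $p'(\sa)$. Such automata simulate Turing machines with quadratic
overhead: the queue holds the tape as a circular word, and one turn performs
one step. (In the deterministic case they are the clockwise machines of
\cite{NW}.) Fix one that simulates a universal nondeterministic machine with
polynomial overhead.

We may assume that its initial queue $Y$ has length $n\ge2$, and that its
first $n$ transitions $\sa_1,\dots,\sa_n$ form a deterministic copying pass.
We may also assume that no transition leaves the accepting state. Adding
transitions from an unreachable state, we arrange that every symbol is
$s(\sa)$ for some $\sa$.

The reversible machine checks a list of transitions written on its tape. Its
letters are the transitions $\sa$ and dotted copies $\dot\sa$. Its rules, for
all transitions $\sa,\sfb$, are
\begin{align*}
(P_{p(\sa)},\sa)&\mapsto(R_{\sa},\dot\sa),\\
(R_{\sa},\sfb)&\mapsto(R_{\sa},\sfb),\\
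(R_{\sa},\dot\sfb)&\mapsto(S_{\sa,1},\sfb),\\
(S_{\sa,i},\sfb)&\mapsto(S_{\sa,i+1},\sfb)
&&\text{if }s(\sfb)=v(\sa)_i\text{ and }i<|v(\sa)|,\\
(S_{\sa,i},\sfb)&\mapsto(L_{\sa},\dot\sfb)
&&\text{if }s(\sfb)=v(\sa)_i\text{ and }i=|v(\sa)|,\\
(L_{\sa},\sfb)&\mapsto(L_{\sa},\sfb),\\
(L_{\sa},\dot\sa)&\mapsto(P_{p'(\sa)},\sa).
\end{align*}
The states $L_{\sa}$ move left and the others move right. The right sides
are pairwise distinct, so the machine is reversible. Let $q_*:=P_p$, where
$p$ is the accepting state of the automaton. Start in the state $R_{\sa_1}$,
with $\dot\sa_1\sa_2\dots\sa_{n-1}\dot\sa_n$ in the cells $1,\dots,n$, zeros
to their left, and the head on cell $n$.

Denote by $\sa_l$ the content of cell $l$ without its dot. By induction, when
the machine enters a state $P_p$ for the $i$-th time, the following hold. The
head is on cell $i+1$. Among the cells up to
$j:=n+|v(\sa_1)\cdots v(\sa_i)|\ge i+2$, only cell $j$ is dotted. We have
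\[
s(\sa_1)\cdots s(\sa_j)=Y\,v(\sa_1)\cdots v(\sa_i).
\]
Finally, $\sa_1,\dots,\sa_i$ is a computation of the automaton that ends in
the state $p$ with the queue $s(\sa_{i+1})\cdots s(\sa_j)$. Thus the machine
can reach $q_*$ only if the automaton accepts $Y$.

Conversely, write an accepting computation of length $r\ge n$ on the tape,
followed by transitions whose symbols $s$ spell the final queue. The machine
then reaches $q_*$ in $O(r^2)$ steps. This proves (a).

For (b), add a new letter $\#$, a new left-moving state $q_1$, and the rules
$(q_1,0)\mapsto(q_1,0)$, $(q_1,1)\mapsto(q_1,1)$ and
$(q_1,\#)\mapsto(q_*,\#)$. They preserve reversibility and do not affect (a).
Number the states so that $q_*$ is the last.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AM} A.~A. Agrachev and M.~Motta. Second order optimality conditions
for piecewise regular extremals in optimal control. arXiv:2607.10434, 2026.

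\bibitem{ASZ} A.~A. Agrachev, G.~Stefani and P.~Zezza. Strong optimality for
a bang-bang trajectory. \emph{SIAM J. Control Optim.} 41 (2002), 991--1014.

\bibitem{Ben} C.~H. Bennett. Logical reversibility of computation.
\emph{IBM J. Res. Develop.} 17 (1973), 525--532.

\bibitem{Car} P.~J. Carstensen. \emph{The complexity of some problems in
parametric linear and combinatorial programming}. PhD thesis, University of
Michigan, 1983.

\bibitem{DK} A.~Del Pia and A.~Khajavirad. Treewidth and the complexity of
box-constrained quadratic programs. arXiv:2609.35595, 2026.

\bibitem{Gus} D.~Gusfield. \emph{Sensitivity analysis for combinatorial
optimization}. PhD thesis, University of California, Berkeley, 1980.

\bibitem{KCG} P.~Koiran, M.~Cosnard and M.~Garzon. Computability with
low-dimensional dynamical systems. \emph{Theoret. Comput. Sci.} 132 (1994),
113--128.

\bibitem{Lof} J.~L\"ofberg. The global asymptotic stability problem for
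linear MPC is undecidable. arXiv:2609.09930, 2026.

\bibitem{MY} J.~Mairal and B.~Yu. Complexity analysis of the Lasso
regularization path. In \emph{Proc. 29th International Conference on Machine
Learning}, 2012.

\bibitem{MO} H.~Maurer and N.~P. Osmolovskii. Second order sufficient
conditions for time-optimal bang-bang control. \emph{SIAM J. Control Optim.}
42 (2004), 2239--2263.

\bibitem{Moo} C.~Moore. Generalized shifts: unpredictability and
undecidability in dynamical systems. \emph{Nonlinearity} 4 (1991), 199--230.

\bibitem{MK} K.~G. Murty and S.~N. Kabadi. Some NP-complete problems in
quadratic and nonlinear programming. \emph{Math. Programming} 39 (1987),
117--129.

\bibitem{NW} T.~Neary and D.~Woods. P-completeness of cellular automaton
Rule 110. In \emph{Proc. ICALP 2006}, Lecture Notes in Comput. Sci. 4051,
132--143.

\bibitem{Pog} L.~Poggiolini. Structural stability of bang-bang trajectories
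with a double switching time in the minimum time problem. \emph{SIAM J.
Control Optim.} 55 (2017), 3779--3798.

\bibitem{PS} L.~Poggiolini and M.~Spadini. Bang--bang trajectories with a
double switching time: sufficient strong local optimality conditions.
arXiv:1010.1149, 2010.

\bibitem{PS16} L.~Poggiolini and M.~Spadini. Bang-bang trajectories with a
double switching time in the minimum time problem. \emph{ESAIM Control
Optim. Calc. Var.} 22 (2016), 688--709.

\bibitem{Sar} A.~V. Sarychev. First- and second-order sufficient optimality
conditions for bang-bang controls. \emph{SIAM J. Control Optim.} 35 (1997),
315--340.

\bibitem{Vav} S.~A. Vavasis. Quadratic programming is in NP. \emph{Inform.
Process. Lett.} 36 (1990), 73--77.

\end{thebibliography}

\end{document}
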